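# Complete Eigenbases of Compact Liouville Operators and Finite Escape Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript asks whether a compact Liouville operator between two Fock spaces can have eigenfunctions with dense span when the trajectories of the system escape to infinity in finite time. It can. In every dimension $n\ge 2$, real entire vector fields of arbitrarily small order are constructed for which such eigenfunctions exist, the eigenvalues are those associated with a stable linear system, and every real trajectory escapes. In contrast, if the full state observable has an unconditionally convergent eigenfunction expansion in the Fock space, then the flow exists for all complex time. The same holds under an exponential bound on the mode amplitudes, and the exponent in that bound is sharp. It is also shown that the Fock space has a Riesz basis of eigenfunctions exactly when the dynamics are linear and normal, and the fields admitting a frame of eigenfunctions are classified. For scalar systems and for planar polynomial systems, a dense span already rules out escape.

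## 1. Introduction

Dynamic mode decomposition (DMD) represents the trajectories of a nonlinear system $\dot x=f(x)$ through sums of exponentials. When it is built on Koopman operators, the flow must exist for a common time step at every initial state. Rosenfeld and Kamalapurkar [15] avoid this requirement by using the Liouville operator, $A_fg=\nabla g\,f$, which they show to be compact between two Fock spaces whenever $f$ is a polynomial. Under the hypothesis that $A_f$ has a *complete eigenbasis*, meaning eigenfunctions $\varphi_m$ with dense span, they obtain the reconstruction
$$x(t)=\lim_{M\to\infty}\sum_{m=1}^M\xi_{m,M}\,e^{\lambda_mt}\varphi_m(x(0)),\tag{1.1}$$
where the vectors $\xi_{m,M}$ are the approximate dynamic modes.

Freedom from forward invariance is the first benefit listed for this routine in [15], and the possible loss of well defined modes is given as its cost. However, the only complete eigenbasis exhibited there is that of $f(x)=x$. The standard example of finite time escape, $f(x)=x^2$, has no nonconstant entire eigenfunctions, and each sum in (1.1) is finite for all time. It is therefore natural to ask whether any system with a complete eigenbasis has an escaping trajectory, and whether such a system can have a convergent mode expansion.

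The answer depends on the sense in which the eigenfunctions span the space. For entire vector fields the following are established:

1. **A dense span permits escape** in every dimension $n\ge2$. All real trajectories can escape even though every nonconstant function in the eigenbasis decays exponentially along them (Theorem 3.3).
2. **An unconditionally convergent mode expansion forbids escape**, even in complex time. So does a uniform bound on the sum of the mode amplitudes weighted by $e^{-s|\lambda_m|}$ (Theorem 4.2). The weight $e^{-s|\lambda_m|^{1+\epsilon}}$ does not suffice (Proposition 4.3).
3. **A Riesz basis forbids nonlinearity.** The Fock space has a frame of eigenfunctions exactly when $f(z)=Bz+b$ with $B$ normal and $Bb=0$. It has a Riesz basis of them exactly when, in addition, $b=0$ (Theorem 5.1).
4. **In dimension one, and for polynomial fields in dimension two,** a dense span forbids escape (Theorem 6.2).

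The closest earlier results assume a flow from the outset. Boundedness of a Koopman operator over the Fock space forces affine dynamics [4] (cf. [7, 10]), and the corresponding semigroups are classified in [2]. Theorem 5.1 assumes neither a flow nor boundedness, and it includes saddles whose Koopman operators are unbounded at every real time $t\neq0$. Forward invariance or completeness is likewise a hypothesis in the work on global eigenfunctions and linearization in [5, 12, 13]. In complex analysis, Forstnerič [6] and Ahern, Flores, and Rosay [1] showed that a holomorphic field on $\mathbb C^n$ that is complete in real time, respectively in positive time, is complete in complex time. The use of plurisubharmonicity in Section 4 is inspired by their work, but existence of the flow is here a conclusion in every time direction.

## 2. Fock Spaces and Complete Eigenbases

Write $\langle z,w\rangle=\sum_j z_j\bar w_j$ for $z,w\in\mathbb C^n$, and let $e_1,\dots,e_n$ be the standard basis. For $\mu>0$, the Fock space $F^2_\mu$ consists of the entire functions for which
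$$\|g\|_\mu^2=\Big(\frac{\mu}{\pi}\Big)^n\int_{\mathbb C^n}|g(z)|^2e^{-\mu|z|^2}\,dV(z)<\infty .$$
It is the complexified native space of the exponential dot product kernel, and its kernel functions are $K_w(z)=e^{\mu\langle z,w\rangle}$. In particular,
$$|g(z)|\le\|g\|_\mu\,e^{\mu|z|^2/2},\tag{2.1}$$
so that norm convergence implies locally uniform convergence.

Throughout, $H=F^2_\mu$ and $\tilde H=F^2_{\tilde\mu}$, where $0<\mu<\tilde\mu$ are arbitrary, and $f:\mathbb C^n\to\mathbb C^n$ is entire. The latter is automatic if $A_f$ maps $H$ into $\tilde H$, since $f_j=A_fz_j$. The field is *real* if $f(\mathbb R^n)\subset\mathbb R^n$. The letter $C$ denotes constants that may change from line to line.

Let $\mathcal E_\rho$ be the set of entire functions satisfying $|g(z)|\le C\exp(C|z|^\rho)$ for some $C$. It is an algebra that is closed under differentiation, and it lies in every Fock space when $\rho<2$. The compactness theorem of [15] extends routinely to such symbols.

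**Lemma 2.1.** *If the entries of $f$ are in $\mathcal E_\rho$ with $\rho<2$, then $A_f:H\to\tilde H$ is compact.*

*Proof.* Cauchy's estimate on discs of radius $(1+|z|)^{-1}$ and (2.1) give
$$|A_fg(z)|\le C\|g\|_\mu(1+|z|)\,|f(z)|\,e^{\mu|z|^2/2}.$$
The right side is square integrable against $e^{-\tilde\mu|z|^2}$. If $g_k\to0$ weakly in $H$, then $\|g_k\|_\mu$ is bounded and $A_fg_k\to0$ pointwise. Dominated convergence gives $\|A_fg_k\|_{\tilde\mu}\to0$. $\square$

An *eigenfunction* is a nonzero entire function with $A_f\varphi=\lambda\varphi$. Along any solution of $\dot z=f(z)$, in real or complex time, the chain rule gives
$$\varphi(z(t))=e^{\lambda t}\varphi(z(0)).\tag{2.2}$$
A *complete eigenbasis* is a sequence of eigenfunctions in $H$ with dense span. Given eigenfunctions $\varphi_m$ with eigenvalues $\lambda_m$, and vectors $\xi_{m,M}\in\mathbb C^n$, set
$$g_M(z)=\sum_{m=1}^M\xi_{m,M}\varphi_m(z),\qquad R_M(t,z)=\sum_{m=1}^M\xi_{m,M}e^{\lambda_mt}\varphi_m(z).$$
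For a complete eigenbasis, the $\xi_{m,M}$ are always chosen so that $g_M$ converges entrywise in $H$ to the full state observable, $g_{id}(z)=z$. By (2.2), $R_M(t,z(0))=g_M(z(t))$, so (1.1) holds for as long as the solution exists.

A trajectory *escapes* if $|z(t)|\to\infty$ as $t$ increases to a finite time. The *flow of $f$ is entire* if there is an entire map $X:\mathbb C\times\mathbb C^n\to\mathbb C^n$ with $\partial_tX=f(X)$ and $X(0,z)=z$. In that case no trajectory escapes.

## 3. Compact Liouville Operators with Escaping Trajectories

The examples of this section arise by restricting an affine system to a proper open subset of $\mathbb C^n$ that is biholomorphic to $\mathbb C^n$, that is, to a Fatou–Bieberbach domain. Leaving the subset then becomes escape to infinity. The biholomorphism must grow slowly enough to yield a compact operator, and its entries must generate the Fock space.

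### 3.1. A Map from Complex Dynamics

Fix $n\ge2$ and $0<\rho<2$, set $a=2^{-1/\rho}$, and consider the polynomial automorphism
$$Q(w)=(aw_2,\;aw_1+w_2^2,\;aw_3,\dots,aw_n).$$
Then $L:=DQ(0)=aP$, where $P$ exchanges the first two coordinates. Let $\Omega=\{w:Q^k(w)\to0\}$, where $Q^k$ is the $k$-th iterate.

A theorem of Rosay and Rudin [14, Theorem 9.1] applies to any automorphism with an attracting fixed point at which the square of the largest eigenvalue modulus is less than the smallest eigenvalue modulus. Here this condition reads $a^2<a$. The theorem states that $\Omega$ is a domain and that $L^{-k}Q^k$ converges locally uniformly on $\Omega$ to a biholomorphism $\Psi:\Omega\to\mathbb C^n$. Set $\Phi=\Psi^{-1}$. Since $\Psi\circ Q=L\Psi$,
$$Q(\Phi(z))=\Phi(Lz).\tag{3.1}$$
The next lemma collects properties of a kind familiar for Hénon maps.

**Lemma 3.1.** *The map $\Phi:\mathbb C^n\to\Omega$ has the following properties.*

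1. *$\Phi(0)=0$, $D\Phi(0)=I$, $\det D\Phi\equiv1$, and $\Phi(\mathbb R^n)=\Omega\cap\mathbb R^n$.*
2. *The entries of $\Phi$ are in $\mathcal E_\rho$.*
3. *$4e_2\notin\overline\Omega$, and there are $w\in\Omega\cap\mathbb R^n$ and $0<s<1$ with $sw\notin\overline\Omega$.*

*Proof.* Each map $L^{-k}Q^k$ fixes the origin, has derivative $I$ there, has Jacobian determinant $1$, and commutes with complex conjugation. These properties pass to $\Psi$ and $\Phi$, which proves (1).

Let $\mathcal M(r)=\max_{|z|\le r}|\Phi(z)|$. As $Q^{-1}$ is quadratic, there is $C_0\geq 1$ with $1+|Q^{-1}(w)|\le C_0(1+|w|)^2$. By (3.1), the increasing function $q(r)=\log\big(C_0(1+\mathcal M(r))\big)$ satisfies $q(r)\le2q(ar)$. Hence $q(a^{-k})\le2^kq(1)$, and so $q(r)\le2r^\rho q(1)$ for $r\ge1$. This proves (2).

For (3), the last $n-2$ coordinates decouple, so assume $n=2$. Let $V=\{w:|w_2|>\max(|w_1|,3)\}$. On $V$,
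$$|aw_1+w_2^2|>|w_2|^2-|w_2|>2|w_2|.$$
Thus $Q(V)\subset V$. It follows that the open sets $V$ and $Q^{-1}(V)$ are disjoint from $\overline\Omega$, and $4e_2\in V$.

By (1), $\Omega\cap\mathbb R^2$ has infinite area. It therefore contains points $w^{(k)}$ with $|w^{(k)}|\to\infty$ and $w^{(k)}/|w^{(k)}|\to\theta$ for some unit vector $\theta$. For large $r$, the point $Q(r\theta)=(ar\theta_2,\,ar\theta_1+r^2\theta_2^2)$ lies in $V$, whether or not $\theta_2=0$. Fix such an $r$. For large $k$, the point $rw^{(k)}/|w^{(k)}|$ lies in $Q^{-1}(V)$, so $w=w^{(k)}$ and $s=r/|w^{(k)}|$ are as required. $\square$

The domain $\Omega$ is well known to be Runge, so polynomials in $\Phi$ approximate entire functions on compact sets. Approximation in the Fock norm requires a global majorant, and the Schwarz lemma supplies one.

**Lemma 3.2.** *The polynomials in $\Phi_1,\dots,\Phi_n$ are dense in $F^2_\mu$ for every $\mu>0$.*

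*Proof.* Set $G_k=L^{-k}Q^k\circ\Phi$, whose entries are polynomials in those of $\Phi$. By (3.1), $G_k(z)=L^{-k}\Phi(L^kz)$. Since $\Phi(z)=z+O(|z|^2)$ near the origin and $P$ is unitary, $G_k(z)\to z$ for each $z$.

The map $\zeta\mapsto\Phi(\zeta P^kz)$ vanishes at $0$ and is bounded by $\mathcal M(|z|)$ on the unit disc. The Schwarz lemma at $\zeta=a^k$ gives
$$|G_k(z)|\le\mathcal M(|z|)\quad\text{for all }k\text{ and }z.$$
If $p$ is a polynomial of degree $d$, then $|p\circ G_k|\le C(1+\mathcal M(|z|))^d$, which is square integrable against $e^{-\mu|z|^2}$ by Lemma 3.1(2). Hence $p\circ G_k\to p$ in $F^2_\mu$ by dominated convergence. The lemma follows because polynomials are dense in $F^2_\mu$. $\square$

### 3.2. Construction of the Dynamics

**Theorem 3.3.** *Let $n\ge2$, $0<\rho<2$, and $c\in\mathbb R^n$. Let $B$ be a real $n\times n$ matrix that is diagonalizable over $\mathbb C$, with eigenvalues $\nu=(\nu_1,\dots,\nu_n)$. Then*
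$$f(z)=D\Phi(z)^{-1}B\,(\Phi(z)-c)$$
*is a real field with entries in $\mathcal E_\rho$. The operator $A_f:H\to\tilde H$ is compact, and it has a complete eigenbasis $\{\varphi_\alpha\}_{\alpha\in\mathbb N_0^n}$ with eigenvalues $\alpha\cdot\nu$. Moreover:*

1. *If $\operatorname{Re}\nu_j<0$ for all $j$ and $c=4e_2$, then every real trajectory escapes.*
2. *If $n=2$, $B=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and $c=4e_2$, then the system is Hamiltonian, the eigenvalues $\alpha\cdot\nu$ lie in $i\mathbb Z$, and every real trajectory escapes before time $2\pi$.*
3. *If $B=-I$ and $c=0$, then one may take $\varphi_\alpha=\Phi^\alpha$, and the set of all eigenvalues of $A_f$ is $\{0,-1,-2,\dots\}$. The trajectories from a nonempty open subset of $\mathbb R^n$ escape. Nevertheless, for every $x_0$ the sums $R_M(t,x_0)$ converge, for all sufficiently large $t$, to a solution that tends to the origin.*

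*Proof.* Since $\det D\Phi=1$, the entries of $D\Phi^{-1}$ are polynomials in those of $D\Phi$. Thus $f$ is real with entries in $\mathcal E_\rho$, and $A_f$ is compact by Lemma 2.1.

Choose independent row vectors $\ell_j$ with $\ell_jB=\nu_j\ell_j$. Then
$$A_f[\ell_j(\Phi-c)]=\ell_j\,D\Phi\,f=\nu_j\,\ell_j(\Phi-c).$$
By the product rule, $\varphi_\alpha=\prod_j[\ell_j(\Phi-c)]^{\alpha_j}$ is an eigenfunction with eigenvalue $\alpha\cdot\nu$. These functions span the polynomials in $\Phi$, so they form a complete eigenbasis by Lemma 3.2.

While the trajectory from $x_0$ exists, it satisfies
$$\Phi(x(t))=c+e^{tB}(\Phi(x_0)-c).\tag{3.2}$$
If the right side lies outside $\Omega$ at a time $t_1>0$, then the trajectory escapes no later than $t_1$. In case (1), the right side tends to $c\notin\overline\Omega$, so this happens for every $x_0$.

In case (2), $\det D\Phi=1$ gives $D\Phi^{-1}B=B\,D\Phi^T$, so $\frac12\sum_j(\Phi_j-c_j)^2$ is a Hamiltonian. The right side of (3.2) traverses a circle about $c$ in time $2\pi$. The set $\Omega\cap\mathbb R^2=\Phi(\mathbb R^2)$ is simply connected and omits $c$, so it cannot contain that circle.

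In case (3), let $A_f\varphi=\lambda\varphi$. Then $G=\varphi\circ\Psi$ satisfies $-\nabla G(w)\,w=\lambda G(w)$ near the origin, and its Taylor series shows that $-\lambda\in\mathbb N_0$. With $s$ as in Lemma 3.1(3), the set of $x_0\in\mathbb R^n$ with $s\Phi(x_0)\notin\overline\Omega$ is open and nonempty, and its trajectories escape by (3.2).

Finally, write $g_M=p_M\circ\Phi$ with $p_M$ a polynomial map. Then $p_M\to\Psi$ locally uniformly on $\Omega$, and
$$R_M(t,x_0)=p_M(e^{-t}\Phi(x_0))\longrightarrow\Psi(e^{-t}\Phi(x_0))$$
whenever $e^{-t}\Phi(x_0)\in\Omega$. This holds for all large $t$. The limit solves $\dot x=f(x)$ and tends to $\Psi(0)=0$. $\square$

## 4. Dynamic Modes and the Existence of the Flow

This section shows that the systems with escaping trajectories cannot have unconditionally convergent mode expansions. The main tool is an estimate that exchanges time for radius: advancing a sum of moduli of eigenfunctions in time costs no more than enlarging the ball on which it is measured. The estimate uses the size of $f$ on one fixed ball only. Set
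$$\kappa=1+\max_{|z|\le e}|f(z)|.$$

**Lemma 4.1.** *Let $h_1,\dots,h_M$ be entire functions with $A_fh_m=\lambda_mh_m$. For all $r\ge e$ and $t\in\mathbb C$,*
$$\max_{|z|\le r}\sum_{m=1}^M|e^{\lambda_mt}h_m(z)|\;\le\;\max_{|z|\le re^{\kappa|t|}}\sum_{m=1}^M|h_m(z)|.$$

*Proof.* Assume that the $h_m$ are not all zero. Write $t=\tau\omega$ with $\tau\ge0$ and $|\omega|=1$, put $a_m=\operatorname{Re}(\omega\lambda_m)$, and define
$$\psi(u,s)=\log\max_{|z|\le e^u}\sum_me^{a_ms}|h_m(z)|,\qquad(u,s)\in\mathbb R^2.$$
With $u_*=\log r\ge1$, the claim is that $\psi(u_*,\tau)\le\psi(u_*+\kappa\tau,0)$.

First, $\psi$ is convex. Fix $(u_0,s_0)$, $(u_1,s_1)$, and $0<\theta<1$. For $\zeta\in\mathbb C$ write $(u_\zeta,s_\zeta)=(1-\zeta)(u_0,s_0)+\zeta(u_1,s_1)$. Select $|z|\le1$ and unimodular numbers $v_m$ such that the entire function
$$G(\zeta)=\sum_mv_m\,e^{a_ms_\zeta}h_m(e^{u_\zeta}z)$$
has $\log|G(\theta)|=\psi(u_\theta,s_\theta)$. Because the $a_m$ are real, $\log|G(\zeta)|\le\psi(u_{\operatorname{Re}\zeta},s_{\operatorname{Re}\zeta})$, and $G$ is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. The three lines theorem gives $\psi(u_\theta,s_\theta)\le(1-\theta)\psi(u_0,s_0)+\theta\psi(u_1,s_1)$.

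Next, a solution of $\dot z=\omega f(z)$ with $|z(0)|\le1$ exists and remains in $|z|\le2$ up to time $1/\kappa$. It satisfies $|h_m(z(1/\kappa))|=e^{a_m/\kappa}|h_m(z(0))|$. Hence
$$\psi(0,s+1/\kappa)\le\psi(1,s)\quad\text{for all }s\in\mathbb R.\tag{4.1}$$

These two facts are combined through a partial Legendre transform (cf. [11]). Let $p$ be a subgradient of $\psi(u_*,\cdot)$ at $\tau$, and set
$$\chi(u)=\inf_{s\in\mathbb R}\big(\psi(u,s)-ps\big).$$
The function $\chi$ is convex and never equals $+\infty$, and $\chi(u_*)=\psi(u_*,\tau)-p\tau$ is finite. Thus $\chi$ is finite everywhere. By (4.1), $\chi(1)-\chi(0)\ge p/\kappa$, so every chord of $\chi$ over $[1,\infty)$ has slope at least $p/\kappa$. Consequently,
$$\psi(u_*+\kappa\tau,0)\ge\chi(u_*+\kappa\tau)\ge\chi(u_*)+p\tau=\psi(u_*,\tau).\qquad\square$$

**Theorem 4.2.** *Let $f$ be entire, let $\varphi_m$ be eigenfunctions, and suppose that $g_M\to g_{id}$ pointwise on $\mathbb C^n$. Assume one of the following.*

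*(a) For every $r$, the quantity $N(r):=\sup_M\max_{|z|\le r}\sum_{m\le M}|\xi_{m,M}|\,|\varphi_m(z)|$ is finite.*

*(b) The $\varphi_m$ are in $H$, the modes $\xi_{m,M}=\xi_m$ do not depend on $M$, and $\sum_m\xi_m\varphi_m$ converges unconditionally in $H$ in each entry.*

*(c) The $\varphi_m$ are in $H$, and for some $s\ge0$,*
$$\sup_M\sum_{m\le M}e^{-s|\lambda_m|}\,|\xi_{m,M}|\,\|\varphi_m\|_\mu<\infty .$$

*Then the flow $X$ of $f$ is entire, and $R_M\to X$ locally uniformly on $\mathbb C\times\mathbb C^n$. In cases (b) and (c),*
$$|X(t,z)|\le C\exp\big(Ce^{2\kappa|t|}(1+|z|^2)\big).\tag{4.2}$$

*Proof.* Assume (a). Lemma 4.1 with $h_m=|\xi_{m,M}|\varphi_m$ gives
$$|R_M(t,z)|\le N\big(e^{\kappa|t|}\max(|z|,e)\big).\tag{4.3}$$
Thus the entire maps $R_M$ are locally uniformly bounded. Near $(0,0)$ they converge to the local flow by (2.2). By Vitali's theorem, they converge locally uniformly on $\mathbb C\times\mathbb C^n$ to an entire map $X$. The equations $\partial_tX=f(X)$ and $X(0,z)=z$ hold near the origin, and so they hold everywhere.

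It remains to show that (b) and (c) each imply $N(r)\le Ce^{Cr^2}$, since (4.2) then follows from (4.3).

Under (b), unconditional convergence bounds $\|\sum_{m\le M}v_m(\xi_m)_j\varphi_m\|_\mu$ uniformly over $j$, $M$, and scalars $|v_m|\le1$. Choosing the $v_m$ to align the phases at a given point and applying (2.1) gives $N(r)\le Ce^{\mu r^2/2}$.

Under (c), apply Lemma 4.1 to the single function $\varphi_m$, with $|t|=s$ and $\lambda_mt=s|\lambda_m|$. Together with (2.1), this gives, for $r\ge e$,
$$\max_{|z|\le r}|\varphi_m(z)|\le e^{-s|\lambda_m|}\,\|\varphi_m\|_\mu\exp\big(\tfrac12\mu e^{2\kappa s}r^2\big).$$
Multiplying by $|\xi_{m,M}|$ and summing over $m$ completes the proof. $\square$

Condition (c) allows the amplitudes $|\xi_{m,M}|\|\varphi_m\|_\mu$ to grow exponentially in $|\lambda_m|$. The following proposition shows that no larger power of $|\lambda_m|$ can be allowed, even if each individual mode converges.

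**Proposition 4.3.** *Let $\epsilon>0$, and let $f$ be the field with escaping trajectories from Theorem 3.3(3), with $\rho=2\epsilon/(1+\epsilon)$ and $\varphi_\alpha=\Phi^\alpha$. Whenever $g_M\to g_{id}$ in $H$, each mode $\xi_{\alpha,M}$ converges as $M\to\infty$, and condition (c) holds with $|\lambda_\alpha|^{1+\epsilon}$ in place of $|\lambda_\alpha|$.*

*Proof.* The polynomials $p_M(w)=\sum_\alpha\xi_{\alpha,M}w^\alpha$ converge to $\Psi$ uniformly near the origin. Hence $\xi_{\alpha,M}\to\partial^\alpha\Psi(0)/\alpha!$, and Cauchy's estimate gives $|\xi_{\alpha,M}|\le C^{|\alpha|+1}$ uniformly in $M$. Since $2/(2-\rho)=1+\epsilon$, Lemma 3.1(2) and Young's inequality give
$$\log|\Phi^\alpha(z)|\le C|\alpha|(1+|z|^\rho)\le\tfrac14\mu|z|^2+C|\alpha|^{1+\epsilon}.$$
Thus $|\xi_{\alpha,M}|\|\varphi_\alpha\|_\mu\le C\exp(C|\alpha|^{1+\epsilon})$. As $|\lambda_\alpha|=|\alpha|$, the weighted sums are bounded once $s$ is large. $\square$

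**Example 1.** Condition (b) does hold for some nonlinear systems. Let $0<\eta<\mu/4$ and $f(z)=(z_1,\,2\eta z_1^2z_2)$. Then $z_1$ is an eigenfunction, and
$$z_2=\sum_{k=0}^\infty\frac{\eta^k}{k!}\,z_1^{2k}z_2e^{-\eta z_1^2},$$
where the $k$-th term is an eigenfunction with eigenvalue $2k$. The sum of the moduli is at most $|z_2|e^{2\eta|z_1|^2}$, so the series converges unconditionally in $H$ by dominated convergence. The flow is
$$X(t,z)=\big(e^tz_1,\;z_2\exp(\eta(e^{2t}-1)z_1^2)\big).$$
Hence both the double exponential in $t$ and the power of $|z|$ in (4.2) are attained.

## 5. Frames and Riesz Bases of Eigenfunctions

Theorem 4.2 concerns the expansion of the single observable $g_{id}$. This section determines when every observable has a stable expansion. A sequence $\{\varphi_m\}\subset H$ is a *frame* if there are $c_1,c_2>0$ with
$$c_1\|g\|_\mu^2\le\sum_m|\langle g,\varphi_m\rangle_H|^2\le c_2\|g\|_\mu^2\quad\text{for all }g\in H.$$
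It is a *Riesz basis* if it is the image of an orthonormal basis under a bounded invertible operator. Every Riesz basis is a frame.

**Theorem 5.1.** *Let $f$ be entire. The space $H$ has a frame of eigenfunctions of $A_f$ if and only if $f(z)=Bz+b$, where $B$ is normal and $Bb=0$. It has a Riesz basis of eigenfunctions if and only if, in addition, $b=0$. In that case it has an orthonormal basis of eigenfunctions.*

*Proof.* Suppose that $\{\varphi_m\}$ is a frame of eigenfunctions. Taking $g=K_z$ gives
$$U(z):=\log\sum_m|\varphi_m(z)|^2=\mu|z|^2+O(1)\quad\text{uniformly on }\mathbb C^n.\tag{5.1}$$

*The field is affine.* Apply Lemma 4.1 to the eigenfunctions $\varphi_1^2,\dots,\varphi_M^2$ and let $M\to\infty$. By (2.2) and (5.1), every real time solution satisfies
$$|z(t)|^2\le e^{2\kappa|t|}\max(|z(0)|,e)^2+C.$$
Thus the flow $X(t,\cdot)$ is defined on all of $\mathbb C^n$ for each real $t$. It is holomorphic and has linear growth, so it is affine. Differentiating at $t=0$ gives $f(z)=Bz+b$.

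*The matrix is normal.* Fix $z\in\mathbb C^n$ and set $y=-\frac12(B+B^*)z$. For $r>0$ and $\zeta\in\mathbb C$, (2.2) gives
$$U\big(X(\operatorname{Re}\zeta,\,r(z+\zeta y))\big)=\log\sum_m\big|e^{\zeta\operatorname{Re}\lambda_m}\varphi_m(r(z+\zeta y))\big|^2.$$
The right side is an increasing limit of subharmonic functions of $\zeta$, so it satisfies the sub-mean value inequality. Divide by $\mu r^2$ and let $r\to\infty$. By (5.1), the left side converges locally uniformly to $|v(\zeta)|^2$, where $v(\zeta)=e^{(\operatorname{Re}\zeta)B}(z+\zeta y)$. Hence $|v|^2$ is subharmonic.

At $\zeta=0$, one has $v_\zeta=-\frac12B^*z$, $v_{\bar\zeta}=\frac12Bz$, and $v_{\zeta\bar\zeta}=-\frac14BB^*z$. Therefore
$$0\le\partial_\zeta\partial_{\bar\zeta}|v|^2=|v_\zeta|^2+|v_{\bar\zeta}|^2+2\operatorname{Re}\langle v_{\zeta\bar\zeta},v\rangle=\tfrac14\big(|Bz|^2-|B^*z|^2\big).$$
The matrix $B^*B-BB^*$ is thus positive semidefinite. Its trace is zero, so it vanishes.

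*The constant term satisfies $Bb=0$.* By normality, $b=b_0-Bc$ with $b_0\in\ker B$ and $c\perp\ker B$. Let $w$ be a unit eigenvector of $B$ with eigenvalue $\nu\ne0$. For $r>0$, the curve $z(t)=c+re^{\nu t}w+tb_0$ is a solution. By (2.2), the function $s\mapsto U(z(is/\nu))$ is the logarithm of a sum of real exponentials with nonnegative coefficients, so it is convex on $\mathbb R$. Also,
$$|z(is/\nu)|^2=r^2+2r\operatorname{Re}\big(e^{is}\langle w,c\rangle\big)+|c|^2+s^2|b_0|^2/|\nu|^2 .$$
By (5.1), the convex functions $\big(U(z(is/\nu))-\mu r^2\big)/(2\mu r)$ converge pointwise to $\operatorname{Re}(e^{is}\langle w,c\rangle)$ as $r\to\infty$. A bounded convex function on $\mathbb R$ is constant, so $\langle w,c\rangle=0$. Such vectors $w$ span $(\ker B)^\perp$. Hence $c=0$ and $Bb=0$.

*Sufficiency.* Let $B$ be normal with $Bb=0$. Unitary changes of variables act unitarily on $H$. If $b=0$, then $B$ may be taken diagonal, and the normalized monomials are an orthonormal basis of eigenfunctions. If $b\ne0$, then after a unitary change of variables and division by $|b|$,
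$$f(z)=(1,\nu_2z_2,\dots,\nu_nz_n).\tag{5.2}$$
Write $z'=(z_2,\dots,z_n)$ and $\nu'=(\nu_2,\dots,\nu_n)$. Each function $e^{pz_1}z'^\alpha$ is an eigenfunction. By [17], the normalized kernel functions at the points of the lattice $\delta(\mathbb Z+i\mathbb Z)$ form a frame for the one variable space when $\mu\delta^2<\pi$. Their products with the normalized monomials in $z'$ form a frame of eigenfunctions for $H$.

*There is no Riesz basis when $b\ne0$.* Let $f$ be given by (5.2). Expansion in powers of $z'$ shows that an eigenfunction in $H$ with eigenvalue $\lambda$ is an orthogonal sum $\sum_\alpha c_\alpha e^{(\lambda-\alpha\cdot\nu')z_1}z'^\alpha$.

For $t\in\mathbb C$, the operator $T_tg(z_1)=e^{-\mu|t|^2/2-\mu\bar tz_1}g(z_1+t)$ is unitary on the one variable space. Since $\langle e^{pz_1},e^{qz_1}\rangle=e^{p\bar q/\mu}$,
$$\langle T_te^{pz_1},e^{qz_1}\rangle=e^{-\mu|t|^2/2}\,e^{tp-\overline{tq}}\,\langle e^{pz_1},e^{qz_1}\rangle .$$
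Define a unitary operator on $H$ by $W_t(g(z_1)z'^\alpha)=e^{2i\operatorname{Im}(t\,\alpha\cdot\nu')}(T_tg)(z_1)z'^\alpha$. Summing the last identity over $\alpha$ shows that any two eigenfunctions in $H$ satisfy
$$\langle W_t\varphi_m,\varphi_k\rangle_H=e^{-\mu|t|^2/2}\,e^{t\lambda_m-\overline{t\lambda_k}}\,\langle\varphi_m,\varphi_k\rangle_H.\tag{5.3}$$

Suppose that $\{\varphi_m\}$ is a Riesz basis, and let $S:\ell^2\to H$ be the invertible operator sending the standard basis to it. Let $\Delta_t$ be the unitary diagonal operator with entries $e^{\overline{t\lambda_k}-t\lambda_k}$. By (5.3), the invertible operator
$$\mathcal G(t)=e^{\mu|t|^2/2}\,\Delta_tS^*W_tS$$
has matrix entries $e^{t(\lambda_m-\lambda_k)}\langle\varphi_m,\varphi_k\rangle_H$. These entries are entire and $\|\mathcal G(t)\|$ is locally bounded, so $\mathcal G$ is an entire operator valued function. The same is then true of $\mathcal G(t)^{-1}$. However,
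$$\|\mathcal G(t)^{-1}\|\le\|S^{-1}\|^2e^{-\mu|t|^2/2},$$
and Liouville's theorem gives $\mathcal G(t)^{-1}=0$, a contradiction. $\square$

**Remark 5.2.** For $n=1$, the last step recovers Seip's theorem [16] that the Fock space has no Riesz basis of normalized kernel functions (see [8] for several variables). For $n\ge2$, the eigenfunctions of (5.2) need not be kernel functions, which is why a separate argument is given.

## 6. Recovering the Flow in Special Cases

This section returns to the bare hypothesis of a complete eigenbasis, and shows that several features of the construction in Section 3 cannot be avoided. The first step is to describe the complex times at which (1.1) converges.

**Lemma 6.1.** *Suppose that $A_f$ has a complete eigenbasis, and fix $z\in\mathbb C^n$. Let $\mathcal D$ be the component containing $0$ of the set of $t\in\mathbb C$ near which $R_M(\cdot,z)$ converges uniformly, and let $\gamma$ be the limit on $\mathcal D$. Then $\gamma$ is a solution with $\gamma(0)=z$, and:*

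1. *$\mathcal D$ contains the interior of every Jordan curve in $\mathcal D$.*
2. *$|\gamma(t)|\to\infty$ as $t$ approaches any boundary point of $\mathcal D$ in $\mathbb C$.*
3. *If $\gamma$ continues meromorphically along a ray starting in $\mathcal D$, then that ray lies in $\mathcal D$.*

*Proof.* By (2.2), the sums converge uniformly to the local solution near $t=0$. The identity theorem then gives $\dot\gamma=f(\gamma)$ and $\varphi_m(\gamma(t))=e^{\lambda_mt}\varphi_m(z)$ on $\mathcal D$. Statement (1) follows from the maximum principle applied to the entire maps $R_M-R_{M'}$.

Suppose that $\eta$ is a holomorphic solution on a connected open set $W$ and agrees with $\gamma$ near a point of $W\cap\mathcal D$. Then $\varphi_m(\eta(t))=e^{\lambda_mt}\varphi_m(z)$ on $W$. Hence $R_M(\cdot,z)=g_M\circ\eta$ converges locally uniformly there, and $W\subset\mathcal D$.

If $t_j\to t_*\in\partial\mathcal D$ with $\gamma(t_j)$ bounded, then the local solutions exist on discs of a common radius about the $t_j$. These discs lie in $\mathcal D$, and one of them contains $t_*$. This contradiction proves (2).

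For (3), suppose that $t_*$ is the first point of the ray outside $\mathcal D$. The continuation is a holomorphic solution on a punctured disc about $t_*$. That punctured disc lies in $\mathcal D$, and (1) gives the contradiction $t_*\in\mathcal D$. $\square$

The planar case uses the Main Theorem of Guillot [9]. A solution of a meromorphic vector field is called *maximal* if, along every sequence of times converging to a finite boundary point of its domain, it leaves all compact subsets of the set where the field is holomorphic. Suppose that a meromorphic field on a compact Kähler surface has a maximal solution with Zariski dense image. Guillot's theorem states that, after a birational transformation, either the field is holomorphic, or it preserves a fibration over a compact curve and its poles lie in fibers.

**Theorem 6.2.** *Suppose that $A_f$ has a complete eigenbasis. If $n=1$, then $f$ is affine. If $n=2$ and $f$ is a polynomial field, then the flow of $f$ is entire.*

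*Proof.* Let $n=1$ and $f\not\equiv0$. Eigenfunctions with $\lambda=0$ are constant, and the others vanish at every zero of $f$. Since the eigenfunctions separate points, $f$ has at most one zero.

If $f$ has no zero, then every eigenfunction is a multiple of $e^{\lambda\tau}$, where $\tau'=1/f$. Hence the entire function $\tau$ is injective. It is therefore affine, and $f$ is constant.

If $f(z_0)=0$, then by density some eigenfunction $\varphi$ has $\varphi'(z_0)\ne0$. Its eigenvalue is $\lambda=f'(z_0)\ne0$. An eigenfunction vanishing to order $k$ at $z_0$ has eigenvalue $k\lambda$, so it is a multiple of $\varphi^k$. Hence $\varphi$ is injective, and both $\varphi$ and $f=\lambda\varphi/\varphi'$ are affine.

Now let $f$ be a planar polynomial field. It suffices to show that $\mathcal D=\mathbb C$ in Lemma 6.1 for every $z$. Suppose instead that $t_*\in\partial\mathcal D$.

Assume first that $\gamma(\mathcal D)$ lies in an algebraic curve, and choose a linear form $\ell$ that is proper on that curve. By Lemma 6.1(2), the function $1/\ell(\gamma)$, extended by zero outside $\mathcal D$, is continuous on a disc about $t_*$ and holomorphic off its zero set. By Radó's theorem it is holomorphic on the disc. Hence $t_*$ is isolated in $\mathbb C\setminus\mathcal D$, contrary to Lemma 6.1(1).

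Otherwise, $\gamma(\mathcal D)$ is Zariski dense in $\mathbb P^2$. Either $f$ extends holomorphically to $\mathbb P^2$, or its polar set is the line at infinity, in which case $\gamma$ is maximal by Lemma 6.1(2). In either case, one of Guillot's alternatives holds on a surface $\mathcal S$ birational to $\mathbb P^2$. Let $\tilde\gamma:\mathcal D\to\mathcal S$ be the lift of $\gamma$. The original coordinates are rational functions on $\mathcal S$, so any holomorphic continuation of $\tilde\gamma$ continues $\gamma$ meromorphically. If the field is holomorphic on $\mathcal S$, then $\tilde\gamma$ extends to $\mathbb C$ by compactness, contrary to Lemma 6.1(3).

In the remaining case, the field projects under a fibration $\pi:\mathcal S\to\Sigma$ to a meromorphic field $Y$ on $\Sigma$. The curve $\beta=\pi\circ\tilde\gamma$ solves $\dot\beta=Y(\beta)$, and it is nonconstant by Zariski density. Let $E\subset\Sigma$ be the finite set consisting of the zeros and poles of $Y$ and the images of the poles of the field on $\mathcal S$. Fix $t_0\in\mathcal D$ with $\beta(t_0)\notin E$.

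Since $\pi$ is proper, $\tilde\gamma$ continues along a whole ray from $t_0$ unless $\beta$ tends to a point $p\in E$ at a finite time $t_1$. By uniqueness of solutions, $p$ is not a zero of $Y$. The one form $\omega$ defined by $\omega(Y)=1$ is holomorphic off the zeros of $Y$, and $t_1-t_0$ is its integral along a path from $\beta(t_0)$ to $p$ that avoids those zeros. There are countably many homotopy classes of such paths, and hence countably many possible $t_1$. By Lemma 6.1(3), all but countably many rays from $t_0$ lie in $\mathcal D$.

Choose two such base points that are not collinear with $t_*$. Two rays in $\mathcal D$ from each of them can be selected to bound a quadrilateral around $t_*$. This contradicts Lemma 6.1(1). $\square$

Near a sink, a complete eigenbasis forces the field to have the form used in Section 3, and Theorem 4.2(a) has a converse. The description of the eigenfunctions in the next proof is the analytic form of a known argument (cf. [12]).

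**Proposition 6.3.** *Suppose that $A_f$ has a complete eigenbasis, that $f(z_0)=0$, and that the eigenvalues of $Df(z_0)$ have negative real parts. Then $f=(D\Theta)^{-1}\Lambda\Theta$ for a diagonal matrix $\Lambda$ and an injective entire map $\Theta:\mathbb C^n\to\mathbb C^n$, and the following are equivalent:*

1. *The flow of $f$ is entire.*
2. *The map $\Theta$ is onto.*
3. *There is an expansion $g_{id}=\sum_m\xi_m\varphi_m$ in entire eigenfunctions for which $\sum_m|\xi_m||\varphi_m|$ is locally bounded.*

*Proof.* By density, there are $n$ eigenfunctions with independent gradients at $z_0$. Let them be the entries of $\Theta$, and let $\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_n)$ hold their eigenvalues, so that $D\Theta\,f=\Lambda\Theta$. Differentiation at $z_0$ shows that $\Lambda$ is similar to $Df(z_0)$. Hence $\operatorname{Re}\nu_j<0$ and $\Theta(z_0)=0$.

Near $z_0$, an eigenfunction with eigenvalue $\lambda$ is a power series in $\Theta$. That series can only contain the finitely many monomials $\Theta^\alpha$ with $\alpha\cdot\nu=\lambda$. By the identity theorem, every eigenfunction is a polynomial in $\Theta$ on all of $\mathbb C^n$. The eigenfunctions separate points, so $\Theta$ is injective, and consequently $D\Theta$ is everywhere invertible.

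If (1) holds, then $\Theta(\mathbb C^n)$ is a neighborhood of $0$ that is invariant under $e^{t\Lambda}$ for all $t$, which gives (2). If (2) holds, then substituting $\Theta$ into the Taylor series of $\Theta^{-1}$ gives (3). Finally, (3) implies (1) by Theorem 4.2(a). $\square$

## 7. Discussion

The results above tie the stated benefit of the eigenfunction routine in [15] to its stated cost. The hypothesis of a complete eigenbasis does cover systems that are not forward complete. For every such system, however, no unconditionally convergent mode series exists in $H$, and by Theorem 4.2(a) the sums $g_M$ converge only through unbounded cancellation on some complex ball. The passage to a limit of finite sums in (1.1) is therefore needed to reach those systems. Similarly, Theorem 5.1 shows that the orthonormal basis supplied by singular DMD can be replaced by a Riesz basis of eigenfunctions only for normal linear systems.

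Theorem 3.3 also bears on stability analysis. Criteria such as those of [13] deduce stability from decaying eigenfunctions on a forward invariant set. A complete eigenbasis cannot take the place of forward invariance in such arguments. In Theorem 3.3(1), every finite reconstruction $R_M(t,x_0)$ has a limit as $t\to\infty$, while every real trajectory escapes.

All of these statements concern exact eigenfunctions of $A_f$. No claim is made about the eigenfunctions of finite rank approximations computed from data.

One case is left open. By Theorem 6.2, the planar examples with escaping trajectories are transcendental, and a planar polynomial field with a complete eigenbasis belongs to Brunella's classification of complete fields [3]. Whether a polynomial field in dimension $n\ge3$ can have both a complete eigenbasis and an escaping trajectory is not decided here. Theorems 4.2 and 5.1 do apply to those fields. By Lemma 6.1, any example would have single valued solutions whose maximal domains are all simply connected.

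## 8. Conclusion

This manuscript showed that, in every dimension $n\ge2$, a compact Liouville operator between Fock spaces can have a complete eigenbasis while all real trajectories escape in finite time. Escape is impossible with a complete eigenbasis for scalar systems and planar polynomial systems. In any dimension, an unconditionally convergent mode expansion of the state forces an entire flow, and a Riesz basis of eigenfunctions forces normal linear dynamics. Both conclusions start from one estimate, which exchanges the passage of time for an enlargement of the domain.
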